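# Semidefinite Programming Is Optimal for Exact Recovery in the Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when semidefinite programming exactly recovers the two communities of the symmetric Latent Space Model (LSM). The dimension, mean and variance of the latent vectors may depend arbitrarily on the number of nodes, provided that the edge density stays away from one. We give one condition that is necessary for every estimator and sufficient for a fixed semidefinite program. No gap remains, even inside the critical window.

## 1 Introduction

Community detection asks for the hidden groups of a network when only its edges are seen. Its limits are well understood in the Stochastic Block Model (SBM), where edges are independent given the groups [Abbe, 2018]. In many networks, members of one group also differ from each other, and these differences make the edges dependent.

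The Latent Space Model of Hoff et al. [2002] describes this by giving each node an unobserved position. We study the version of Ke and Honorio [2019a]. Positions are drawn from $\mathcal N(\pm\mu,\sigma^2I_d)$, and edges follow a Gaussian kernel. Write $p$ and $pq$ for the mean edge probabilities within and across communities. Their main theorem gives sufficient conditions for a semidefinite program (SDP) to recover all $n$ labels. It assumes $p(1+q)\le1$, and its condition (28) forces $d\sigma^4=O(1/n)$. A later version states a sufficient condition involving only the two mean edge probabilities [Ke and Honorio, 2019b]. That statement needs further hypotheses in this model, since Theorem 1 below rules out recovery for fixed $\mu$ and $\sigma$.

The closest recent result is due to Fernandez V and Zhu [2026]. They prove exact recovery by an SDP in the threshold model of Li and Schramm [2023], up to unspecified constants and for moderate separation. Gao et al. [2022] obtain optimal misclassification rates in a class of sparse latent space models by comparing likelihood ratio tests with edge counting. Sharp thresholds are known when positions are observed [Ndaoud, 2022, Gaudio and Jin, 2026]. For the SBM, Mossel et al. [2016] found a necessary and sufficient condition. The SDP guarantees of Hajek et al. [2016], Bandeira [2018] and Fei and Chen [2019] match it to first order.

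We prove an exact equivalence for the LSM. Fix $\lambda\in(0,1]$ and consider

$$\max_Y\ \operatorname{Tr}\big((A-\lambda\mathbf 1\mathbf 1^\top)Y\big)\quad\text{s.t.}\quad Y_{ii}=1,\quad Y\succeq0. \tag{1}$$

For every parameter sequence with $\limsup pq<\lambda$, the following are equivalent.

1. Some estimator achieves exact recovery.
2. $n\pi_n\to0$, where $\pi_n$ is the explicit one-node probability defined in (2).
3. With high probability, $yy^\top$ is the unique solution of (1), where $y$ is the label vector.

The choice $\lambda=1/2$ is the program of Ke and Honorio. The choice $\lambda=1$ covers every sequence whose edge density stays away from one, including all those with $p(1+q)\le1$. Neither program uses $d$, $\mu$ or $\sigma$.

The dual certificate is that of Abbe et al. [2016]. From Mossel et al. [2016] we take the form of the criterion and two ideas: a majority can be enlarged at bounded cost in probability, and nodes with small majorities are rare and poorly connected. For large $\sigma$ we combine a drift estimate with a local spectral gap, in the spirit of Bakry et al. [2008].

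Section 2 defines the model. Section 3 proves necessity, and Section 4 proves sufficiency. Section 5 gives closed forms of the threshold, and Section 6 states the published tools we use.

## 2 Preliminaries

**Definition 1** (Symmetric LSM). Let $n$ be even, $\sigma>0$ and $0\ne\mu\in\mathbb R^d$. Draw $y$ uniformly among vectors in $\{\pm1\}^n$ with zero sum. Draw $x_i\sim\mathcal N(y_i\mu,\sigma^2I_d)$ independently. Given these, join each pair $i\ne j$ independently with probability $P_{ij}=e^{-\|x_i-x_j\|^2}$. Only the adjacency matrix $A$ is observed. *Exact recovery* means returning $\pm y$ with high probability (w.h.p.), that is, with probability tending to one.

Put $N=n/2$, $L=\log n$, $m=\|\mu\|$, $\kappa=m/\sigma$, $P_{ii}=0$, and

$$\rho=\frac{2\sigma^2}{1+2\sigma^2},\qquad \ell_0=2\rho\kappa^2=4(1-\rho)m^2,\qquad \tau=(1-\rho^2)^{-d/2},$$
$$p=\Big(\frac{1-\rho}{1+\rho}\Big)^{d/2},\qquad q=e^{-\ell_0/(1+\rho)},\qquad \delta=1-q.$$

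We assume $\limsup pq<1$ throughout and take $n$ large. Constants $c,C>0$, and those hidden in $\lesssim$, do not depend on $n$ or on the node. We write $\bar\Phi$ for the standard Gaussian tail.

Rotate so that $\mu=me_1$. Define $z_i$ by $x_i=\mu+\sigma z_i$ if $y_i=1$. If $y_i=-1$, first negate the first coordinate of $x_i$. The entries of $Z=(z_i)$ are independent standard Gaussians, independent of $y$. Let $t(z)=m+\sigma z^{(1)}$ and $K(z,z')=e^{-\sigma^2\|z-z'\|^2}$. A subscript $i$ denotes evaluation at $z_i$. For $i\ne j$,

$$P_{ij}=K_{ij}\ \text{ if }y_i=y_j,\qquad P_{ij}=K_{ij}e^{-4t_it_j}\ \text{ otherwise.}$$

**Lemma 1.** Given $z_i=z$, the edges at $i$ are independent. Their probabilities within and across communities are

$$\alpha(z)=(1-\rho)^{d/2}e^{-\rho\|z\|^2/2},\qquad \beta(z)=\alpha(z+2\kappa e_1)=\alpha(z)e^{-\ell(z)},$$

where $\ell(z)=\ell_0t(z)/m$. A neighbor $j$ has $x_j\sim\mathcal N(\rho x_i+(1-\rho)y_j\mu,\frac\rho2I)$. If $y_j=y_i$, this means $z_j\sim\mathcal N(\rho z,(1-\rho)I)$. Moreover,

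$$\mathbb E\alpha=p,\quad \mathbb E\beta=pq,\quad \mathbb E\frac1\alpha=\frac\tau p,\quad \mathbb E\frac\beta\alpha=q^{1-\rho^2},\quad \mathbb E\frac{\beta^2}\alpha=pq^{2-2\rho}.$$

**Proof.** Distinct edges at $i$ involve distinct $z_j$. The formulas follow by completing the square, using $\mathbb Ee^{-s\|z\|^2/2+\langle u,z\rangle}=(1+s)^{-d/2}e^{\|u\|^2/(2+2s)}$ for $s>-1$. ∎

Let $a=N\alpha$, $b=N\beta$ and $\eta=1-e^{-\ell}$. For independent $U\sim\mathrm{Bin}(N,\alpha(z))$ and $V\sim\mathrm{Bin}(N,\beta(z))$, define

$$\pi(z)=\mathbb P\{U\le V\},\qquad \pi_n=\mathbb E_{z\sim\mathcal N(0,I_d)}\,\pi(z). \tag{2}$$

Let $d_i^+$ and $d_i^-$ count the neighbors of $i$ in its own and in the other community. Put $d_i=d_i^+-d_i^-$ and $\deg_i=d_i^++d_i^-$.

We have $\pi\ge1/2$ when $t\le0$, and $\pi\ge(1-\alpha)^N$ always. So $n\pi_n\to0$ implies

$$n\bar\Phi(\kappa)\to0\qquad\text{and}\qquad n\,\mathbb P\{a(z)\le1\}\to0. \tag{3}$$

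Bounding the Gaussian density ratio on $|z^{(1)}|\le3\sqrt L$ gives, for fixed $M$, $|s|\le M/\sqrt L$ and $0\le f\le1$,

$$\mathbb Ef(z-se_1)\le e^{3M}\,\mathbb Ef(z)+o(1/n). \tag{4}$$

It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume one of three cases:

- **(G)** $\rho\ge\rho_0$ for a constant $\rho_0>0$;
- **(S)** $\rho\to0$ and $np\le n^{1/10}$;
- **(D)** $\rho\to0$ and $np>n^{1/10}$.

**Lemma 2.** Assume (3).

(a) We have $\kappa^2\ge(2-o(1))L$, and $a(z)>1$ whenever $\|z\|^2\le d+L$. Also $\rho d\le L$ and $\tau\le e^{\rho L}\le q^{-2/3}$.

(b) There is $k_n\to\infty$ such that, with probability $1-o(1/n)$, the point $z$ is *typical*, meaning
$$|z^{(1)}|\le3\sqrt L,\qquad \big|\|z\|^2-d\big|\le4(\sqrt{dL}+L),\qquad t(z)\ge k_nm/L.$$
Typical points satisfy $k_n\ell_0/L\le\ell\le4\ell_0$ and $\eta\le8\delta$.

(c) In case (G), $(1-\rho)L\to\infty$, and $n\mathbb Ee^{-ca}\to0$ for every $c>0$.

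(d) In cases (S) and (D), let $z$ be typical. Then $\alpha(z)=pe^{O(\sqrt\rho L)}=pn^{o(1)}$. The same estimate holds for $K(z,z')$ with probability $1-n^{-3}$ over a standard Gaussian $z'$.

**Proof.** Let $G(r)=\mathbb P\{\chi_d^2\ge r\}$. The $\chi^2_d$ density satisfies $f(r+u)\ge e^{-u}f(r)$ for $r\ge1$ and $u\ge0$. Since $G(1)>1/4$,

$$G(r)\le4e^uG(r+u)\qquad(r\in\mathbb R,\ u\ge0). \tag{5}$$

(a) The bound on $\kappa$ follows from (3). Since $G(d)\ge c$, (5) gives $G(d+L)\ge c/n$. So (3) forces $a>1$ at $\|z\|^2=d+L$. Hence $\frac d2(\rho+\log\frac1{1-\rho})\le L$, and $\rho d\le L$. The last claim follows from $\log\frac1{1-\rho^2}\le\rho\log\frac1{1-\rho}$ and $\log\frac1q\ge\rho\kappa^2$.

(b) For each fixed $M$ we have $n\mathbb P\{t\le Mm/L\}\to0$. This is immediate if $\kappa>2\sqrt L$, and follows from (3) and (4) otherwise. Let $M$ grow slowly. The other two conditions are standard tail bounds. Finally $t\le4m$, so $\eta\le1-q^8\le8\delta$.

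(c) By (5), $\mathbb P\{a\le s\}\le4s^{2/\rho_0}\mathbb P\{a\le1\}$ for $s\ge1$. Thus $\mathbb Ee^{-ca}\lesssim\mathbb P\{a\le1\}$.

Suppose $(1-\rho)L\le C$ along a subsequence. Choose $u$ with $\bar\Phi(u)=\varepsilon/n$, so that $u^2\sim2L$ and $e^{-u^2/2}\le4\varepsilon\sqrt L/n$. For $z^{(1)}\ge u$ we get $a\le N\sqrt{1-\rho}\,e^{-\rho u^2/2}\le2\varepsilon\sqrt Ce^{2C}$. For small fixed $\varepsilon$ this contradicts (3).

(d) With the stated probability, $\|z-z'\|^2=2d+O(\sqrt{dL}+L)$. So $\log p$, $\log\alpha$ and $\log K$ all equal $-\rho d+O(\rho^2d+\rho\sqrt{dL}+\rho L)$. Now use $\rho d\le L$. ∎

We record some consequences, still assuming (3). Call a typical point *strong* if $a\eta^2\ge200L$, and *weak* otherwise. Bernstein's inequality gives, for strong $z_i$,

$$\pi(z_i)\le n^{-3},\qquad \mathbb P\{d_i\le a_i\eta_i/2\mid z_i\}\le n^{-3}. \tag{6}$$

It also shows that w.h.p. $\deg_i$ and $\sum_jP_{ij}$ are at most $C(a_i+L)$ for all $i$.

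In case (D), a weak point has $\eta\le n^{-1/20+o(1)}$. If one exists, Lemma 2 therefore gives

$$\rho\le\ell_0\le n^{-c},\qquad p\le1-c,\qquad \alpha=p\,(1+O(n^{-c}))\ \text{ at typical points.} \tag{7}$$

In both (S) and (D), weak points thus have $\alpha\le1-c$.

## 3 Impossible Regime

The graph carries information about the latent positions, so an estimator can do better than a majority vote. We show that this does not move the threshold.

**Theorem 1.** Suppose $\limsup pq<1$. If some estimator achieves exact recovery, then $n\pi_n\to0$.

**Proof.** Under exact recovery, the posterior mass of $\{\pm y\}$ tends to one in probability. This remains true when extra information is revealed. Also, the posterior share of $y$ within $\{\pm y\}$ is below $\varepsilon<1/2$ with probability at most $\varepsilon$. Hence the following is a contradiction: with probability bounded below, swapping some two opposite labels lowers the log-likelihood by at most a constant.

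*Step 1: (3) holds.* Suppose $n\bar\Phi(\kappa)\ge c$. With probability bounded below, each community has a node with $t_i<0$. Reveal all the $x_k$. Swapping these two labels increases the likelihood.

Suppose $n\mathbb P\{a\le1\}\ge c$. Choose a subset of $\{a\le1,\ t\ge0\}$ with probability $c/(2n)$. With probability bounded below, exactly one node of each community lies in it, say $i$ and $j$. Given this and $z_i,z_j$, each other node is adjacent to $\{i,j\}$ independently, with probability at most $3/N$. So with probability bounded below none is. Transposing $i$ and $j$ then preserves the graph, and swapping their labels preserves the likelihood of $A$.

In case (G), typical points have $\ell\to\infty$, and hence $\pi\le e^{-ca}$. Lemma 2(c) then gives $n\pi_n\to0$.

*Step 2: reduction in cases (S) and (D).* Suppose $n\pi_n\ge2c_1>0$. By (6) and Lemma 2(b), there is a set $\mathcal S$ of weak points with $n\mathbb E[\pi1_{\mathcal S}]=c_1$.

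Reveal $Z$. Let $P'_{ij}$ be the value of $P_{ij}$ when the sign of $y_iy_j$ is reversed. Put

$$\Lambda_{ij}=A_{ij}\log\frac{P_{ij}}{P'_{ij}}+(1-A_{ij})\log\frac{1-P_{ij}}{1-P'_{ij}},\qquad \Lambda_i=\sum_{j\ne i}\Lambda_{ij}.$$

Swapping opposite labels at $i$ and $j$ lowers the log-likelihood by $\Lambda_i+\Lambda_j-2\Lambda_{ij}$.

Let $F_i=\{z_i\in\mathcal S,\ \Lambda_i\le0\}$ in case (D), and $F_i=\{z_i\in\mathcal S,\ d_i\le0\}$ in case (S). Steps 3 and 4 show that, w.h.p. over $Z$,

$$\mathbb P\{F_i\mid Z\}\ge c\,\pi(z_i)1_{\mathcal S}(z_i)\quad\text{for all }i. \tag{8}$$

The sums of $\pi(z_i)1_{\mathcal S}(z_i)$ over the two communities are independent. Each has mean $c_1/2$ and variance at most $c_1/2$. By the Paley–Zygmund inequality, both exceed $c_1/4$ with probability bounded below.

Fix such a $Z$ with (8), all $t_k>0$ and all $P_{kl}\le1-c$. Each $F_i$ is decreasing in within-community edges and increasing in cross edges. For distinct $i,j$ in one community, the events share only the edge $ij$. Conditioning on $A_{ij}=0$ gives

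$$\mathbb P\{F_i\cap F_j\mid Z\}\le C\,\mathbb P\{F_i\mid Z\}\,\mathbb P\{F_j\mid Z\}.$$

By the second moment method, a given community contains a node with $F_i$ with probability bounded below. By Harris's inequality, both communities do so simultaneously with probability bounded below. It remains to prove (8) and to bound the cost of swapping such a pair.

*Step 3: case (D).* Write $\approx$ for equality up to a factor $1+O(n^{-c})$. By (7) and Lemma 2, w.h.p.

$$P_{ij}\approx P'_{ij}\approx p,\qquad |P_{ij}-P'_{ij}|\approx4pt_it_j,\qquad \sum_{j\ne i}t_j^2\approx n(m^2+\sigma^2).$$

Given $Z$, the summands of $\Lambda_i$ are independent and of size $O(t_im)$. Taylor expansion shows that $\Lambda_i$ has variance $\approx v_i$ and mean $\approx v_i/2$, where

$$v_i=16npt_i^2(m^2+\sigma^2)/(1-p).$$

At $z_i$, the variable $U-V$ has mean $\approx2npmt_i$ and variance $\approx np(1-p)$.

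Put $r_i=2mt_i\sqrt{np/(1-p)}$, which is $O(\sqrt L)$ at weak points. In both sums, each summand is $O((np)^{-1/2})$ standard deviations. Lemma 11 gives, uniformly over weak $z_i$,

$$\pi(z_i)\sim\bar\Phi(r_i),\qquad \mathbb P\{\Lambda_i\le0\mid Z\}\sim\bar\Phi\big(r_i\sqrt{1+\kappa^{-2}}\big). \tag{9}$$

Since $r_i^2/\kappa^2=O(1)$, (8) follows. Every $\Lambda_{ij}$ is $o(1)$, so the swap from Step 2 costs at most $o(1)$. This is a contradiction.

*Step 4: case (S).* Note that $-4t_it_j\le\sigma^2(z_i^{(1)}-z_j^{(1)})^2$. So, given a typical $z_i$, Lemma 2(d) bounds $P_{ij}$ and $P'_{ij}$ by $p_*=n^{-9/10+o(1)}$ with probability $1-O(n^{-3})$. Truncate at $p_*$ and apply Hoeffding's inequality. W.h.p., for every $i$, the sums of $P_{ij}$ over its own and the other community are within $n^{-1/3}$ of $a_i$ and $b_i$. The same holds for $P'_{ij}$ with $a_i,b_i$ exchanged.

Let $\psi(a,b)=\mathbb P\{U'\le V'\}$ for independent Poisson variables with means $a,b$. Termwise comparison and Cauchy–Schwarz give

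$$\mathbb P\{U'=V'+1\}\le\min\big(a,\sqrt{a/b}\big)\,\mathbb P\{U'=V'\}.$$

Since $\partial_a\psi=-\mathbb P\{U'=V'\}$ and $\partial_b\psi=\mathbb P\{U'=V'+1\}$, we have $|\partial_a\log\psi|\le1$ and $|\partial_b\log\psi|\le a$.

Consider a sum of independent Bernoulli variables with parameters at most $p_*$ and total mean $\nu\le n^{1/10+o(1)}$. Up to factors $1+o(1)$, it equals $k\le n^{1/5}$ with probability between $e^{-\nu}(\nu-n^{-1/2})_+^k/k!$ and $e^{-\nu}\nu^k/k!$. Larger values have total probability at most $e^{-n^{1/5}}$, which is negligible because $\psi\ge e^{-a}$.

Consequently $\pi(z_i)$ and $\mathbb P\{d_i\le0\mid Z\}$ are both $(1+o(1))\psi(a_i,b_i)$. This proves (8). The same comparison gives

$$\mathbb P\{d_i\le1\mid Z\}\le3(1+a_i)\pi(z_i),\qquad \mathbb P\{d_i\le1\mid z_i\}\le3\sqrt{a_i/b_i}\,\pi(z_i). \tag{10}$$

Given $Z$, the first bound shows that the expected number of adjacent opposite pairs with $F_i\cap F_j$ is at most

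$$p_*n^{1/5+o(1)}\Big(\sum_i\pi(z_i)1_{\mathcal S}(z_i)\Big)^2=o_P(1).$$

So we may assume that the pair from Step 2 is not adjacent. Then $\Lambda_{ij}\ge0$.

Because $\sum_j(P_{ij}-P'_{ij})=o(1)$, expanding the logarithms gives, w.h.p. for all $i$,

$$\Lambda_i=\Gamma_i+o(1),\qquad \Gamma_i=4t_i\sum_jA_{ij}y_iy_jt_j.$$

Now condition only on $y$, $z_i$ and the neighbor set of $i$. By Lemma 1, $\Gamma_i\sim\mathcal N(\ell_id_i+u_i,2u_i)$, where $u_i=4\rho t_i^2\deg_i\lesssim\ell_i^2\deg_i/L$. On $F_i$, its positive part has conditional mean at most $2u_i+1$.

On $F_i$ we have $\deg_i\le2d_i^-$. Size-biasing $d_i^-$ and using (10),

$$\mathbb E[\deg_i1_{F_i}\mid z_i]\le2b_i\,\mathbb P\{d_i\le1\mid z_i\}\le6\sqrt{a_ib_i}\,\pi(z_i).$$

At weak points, $\ell^2\sqrt{ab}=a\ell^2e^{-\ell/2}\lesssim a\eta^2\lesssim L$. Hence $\sum_i\mathbb E[(\Gamma_i)_+1_{F_i}]\le Cc_1$.

The probability that some $i$ has $F_i$ and $\Gamma_i>M$ is therefore at most $Cc_1/M$. For a large constant $M$, the swap from Step 2 costs at most $2M+1$ with probability bounded below. This is a contradiction. ∎

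## 4 Polynomial-Time Regime with Semidefinite Programming

Let $D=\operatorname{diag}(d_1,\dots,d_n)$. Degrees may differ by polynomial factors, so we bound $D-A$ from below by a diagonal matrix adapted to the nodes. The direction $\mathbf 1$ is treated separately.

**Lemma 3.** Suppose there are weights $\omega_i>0$ and a subspace $W$ of codimension at most two such that

$$v^\top(D-A)v\ge\sum_i\omega_iv_i^2\qquad(v\in W). \tag{11}$$

Suppose also that some number $b_*$ satisfies

$$\sum_i\frac{(d_i^--b_*)^2}{\omega_i}+\frac12\sum_id_i^-+\frac{b_*^2}\lambda<nb_*. \tag{12}$$

Then $yy^\top$ is the unique solution of (1).

**Proof.** Let $H=D-A+\lambda\mathbf 1\mathbf 1^\top$, so that $Hy=0$. Take $u=v+s\mathbf 1$ with $v\in W$, and put $T=\mathbf 1^\top u$. Since $(D-A)\mathbf 1=-2d^-$,

$$u^\top Hu=v^\top(D-A)v-4s\sum_i(d_i^--b_*)v_i+\lambda T^2-4sb_*T+s^2\Big(4nb_*-2\sum_id_i^-\Big).$$

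Apply (11) and complete the squares in each $v_i$ and in $T$. By (12), the result is positive when $s\ne0$. By (11), it is positive when $s=0$ and $v\ne0$.

So $H$ is positive definite on a subspace of dimension at least $n-1$. Thus $H\succeq0$, and its kernel is spanned by $y$. The objective at a feasible $Y$ is $\operatorname{Tr}D-\operatorname{Tr}(HY)$, which is maximal only at $yy^\top$. ∎

In the rest of this section we assume $n\pi_n\to0$, so Lemma 2 applies. Let $\Omega$ be a centered ball or all of $\mathbb R^d$, and put $a_\Omega(z)=N\,\mathbb E[K(z,z')1_\Omega(z')]$.

**Lemma 4.** Let $w_*\ge L$.

(a) Let $w\ge\max(a_\Omega,w_*)$ be a function on $\Omega$, and let $s,\theta>0$. With probability at least $1-n\exp\{-w_*(\theta s-(e^\theta-1)\rho)\}$, all $v$ in some subspace of codimension at most two satisfy
$$\sum_{y_i=y_j,\ z_i,z_j\in\Omega}K_{ij}v_iv_j\le\Big(s+\frac1{w_*}\Big)\sum_{z_i\in\Omega}w_iv_i^2.$$
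The sum on the left includes $i=j$.

(b) Let $w=\max(a,w_*)$. W.h.p. the matrix with entries $(A_{ij}-P_{ij})/\sqrt{w_iw_j}$ has norm at most $C/\sqrt{w_*}$.

**Proof.** (a) Let $\nu_z$ be the law on $\Omega$ with density proportional to $K(z,z')e^{-\|z'\|^2/2}$, and let $\mathcal Tf(z)=\int f\,d\nu_z$. This Markov operator is reversible for the Gaussian measure on $\Omega$ weighted by $a_\Omega$. For a unit vector $e$, Lemma 10 gives

$$|\partial_e\mathcal Tf(z)|=2\sigma^2\,|\operatorname{Cov}_{\nu_z}(f,\langle e,\cdot\rangle)|\le2\sigma^2(1-\rho)\operatorname{Lip}f=\rho\operatorname{Lip}f.$$

Thus $\|\mathcal T^kf\|_2=O(\rho^k)$ for centered Lipschitz $f$. Such functions are dense, so $\mathcal T$ has norm at most $\rho$ on centered functions. This passage from contraction to a spectral gap is standard [Ollivier, 2009].

Write $K(z,z')=\langle\varphi(z),\varphi(z')\rangle$ with unit vectors $\varphi(z)$ in a separable Hilbert space. Put $\Psi f=\sqrt N\,\mathbb E[1_\Omega f\varphi]$. Then $\Psi^*\Psi=\mathcal T$ and $\Psi\Psi^*=\Sigma:=N\,\mathbb E[1_\Omega\varphi\varphi^\top/a_\Omega]$. So some projection $\Pi$ of corank one has $\|\Pi\Sigma\Pi\|\le\rho$.

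Fix one community. Summing over its nodes in $\Omega$, let

$$Q=\sum_i\frac{w_*}{w_i}\Pi\varphi_i\varphi_i^\top\Pi.$$

Then $\|\mathbb EQ\|\le\rho w_*$ and $\operatorname{Tr}\mathbb EQ\le N$. Apply Lemma 9 to finite-dimensional compressions, use $e^x-1\le xe^x$, and pass to the limit. This gives

$$\mathbb E\big[e^{\theta\|Q\|}-1\big]\le N(e^\theta-1)\,e^{(e^\theta-1)\rho w_*}.$$

By Markov's inequality, $\|Q\|>sw_*+1$ has probability at most $N\exp\{-w_*(\theta s-(e^\theta-1)\rho)\}$.

One linear constraint places $\sum_iv_i\varphi_i$ in the range of $\Pi$. Under it, $\|\sum_iv_i\varphi_i\|^2\le w_*^{-1}\|Q\|\sum_iw_iv_i^2$. Adding the bounds for the two communities proves (a).

(b) Given $Z$, the entries are independent and bounded by $1/w_*$. W.h.p. $\sum_jP_{ij}\lesssim w_i$, so each row has total variance $O(1/w_*)$. Apply Lemma 8. ∎

We first prove (11) in case (G). Here the smallest degrees may diverge arbitrarily slowly. We use the fact that most neighbors of a remote node lie closer to the center.

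**Lemma 5.** In case (G), w.h.p. (11) holds with weights $\omega_i\ge\max\{d_i^-,\ a_i/(4L)\}$.

**Proof.** Let $\mathcal E(v)$ be the sum of $(v_i-v_j)^2$ over within-community edges. Each cross edge contributes $-(v_i+v_j)^2$ to the quadratic form of $D-A$. Hence

$$v^\top(D-A)v\ge\mathcal E(v)-2\sum_id_i^-v_i^2. \tag{13}$$

Let $\Omega=\{\|z\|^2\le d+L/2\}$, and let $a_\circ$ be the value of $a$ on its boundary. Lemma 2(a) gives $a_\circ\ge n^{\rho/4}$.

Let $z'\sim\mathcal N(\rho z,(1-\rho)I)$ be the position of a neighbor, and let $g=1-\rho(1-\rho)$. Using $-\log g\le(1-g)/g$,

$$\mathbb E\frac{a(z)}{a(z')}=g^{-d/2}e^{-\rho(1-\rho)\|z\|^2/(2g)}\le\exp\Big\{-\frac{\rho(1-\rho)}{2g}\big(\|z\|^2-d\big)\Big\}. \tag{14}$$

By Lemma 2(c), this is $o(1)$ uniformly on $\|z\|^2\ge d+L/4$. Also, $\mathbb E[1/a(z')]$ increases with $\|z\|$.

*Inside $\Omega$.* For $z\in\Omega$, we get $\mathbb P\{z'\notin\Omega\}\le a_\circ\mathbb E[1/a(z')]=o(1)$. So $a_\Omega\ge a/2$ there. By Chernoff's bound, w.h.p. every node in $\Omega$ has at least $(1-L^{-2})a_\Omega(z_i)$ neighbors of its own community in $\Omega$.

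Apply Lemma 4(a) with $w=a_\Omega$, $w_*=a_\circ/2$, $\theta=L^{-2}$ and $s=\rho+2L^{-2}$. Apply Lemma 4(b), with the same $w_*$, within each community. On a subspace $W$ of codimension at most two, we obtain

$$\mathcal E(v)\ge\big(1-\rho-O(L^{-2})\big)\sum_{z_i\in\Omega}a_\Omega(z_i)v_i^2\ge\frac2L\sum_{z_i\in\Omega}a_iv_i^2. \tag{15}$$

*Outside $\Omega$.* Let $h=\min(1,a_\circ/a)$. On a within-community edge with $a_i<a_j$, use

$$(v_i-v_j)^2\ge h_i\big(v_i^2/2-v_j^2\big).$$

Summing gives $\mathcal E(v)\ge\sum_i(h_iI_i/2-J_i)v_i^2$. Here $I_i$ counts the same-community neighbors with $a_j>a_i$, and $J_i$ sums $h_j$ over those with $a_j<a_i$. Given $z_i$, both are sums of independent variables in $[0,1]$.

Suppose $\|z_i\|^2\ge d+L/4$. Then (14) gives $\mathbb E[I_i\mid z_i]\ge(1-o(1))a_i$. Since $h_j\le h_ia_i/a_j$ when $a_j<a_i$, it also gives $\mathbb E[J_i\mid z_i]=o(h_ia_i)$. So $h_iI_i/2-J_i\ge h_ia_i/4$, except with conditional probability $2e^{-c\min(a_i,a_\circ)}$. By Lemma 2(c), w.h.p. this holds at all such nodes.

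Suppose $\|z_i\|^2<d+L/4$. Monotonicity and (14) give $\mathbb Eh(z')\le a_\circ\mathbb E[1/a(z')]\le n^{-\rho/8}$. Since $a_i\ge a_\circ$, w.h.p. $J_i\le a_i/L$ at all such nodes. Therefore, for every $v$,

$$\mathcal E(v)\ge\frac14\sum_{z_i\notin\Omega}a_iv_i^2-\frac1L\sum_{z_i\in\Omega}a_iv_i^2. \tag{16}$$

Set $\omega_i=a_i/16$ outside $\Omega$ and $\omega_i=a_i/(4L)$ inside. Averaging (15) and (16) gives $\mathcal E(v)\ge2\sum_i\omega_iv_i^2$ on $W$.

*Cross edges.* By (13), it remains to show $d_i^-\le\omega_i/2$. At typical points $b_i=o(a_i)$. Outside $\Omega$, the conditional failure probability is thus at most $e^{-ca_i}$, and Lemma 2(c) applies.

Since $d\le L/\rho_0$,

$$\mathbb P\big\{z\in\Omega,\ (z^{(1)})^2\ge(2-\tfrac{\rho_0}4)L\big\}\le2n^{-1+\rho_0/8}\,\mathbb P\{\chi^2_{d-1}\le d-1-L\}\le2n^{-1-\rho_0/8}.$$

So w.h.p. all nodes in $\Omega$ have $\ell_i=2\rho\kappa(\kappa+z_i^{(1)})\ge cL$, that is, $b_i\le n^{-c}a_i$. Chernoff's bound and $a_i\ge a_\circ$ finish the proof. ∎

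In cases (S) and (D), the signed degrees can be much smaller than the degrees. We show that $n\pi_n\to0$ already supplies the margin we need. From now on,

$$w_i=\max(a_i,\ L/\delta^2).$$

W.h.p. $\deg_i\lesssim w_i$ for all $i$. By Lemma 2(a), $\rho=o(\delta)$ and $\delta/L+\rho\le2\ell_0/L$.

**Lemma 6.** Consider cases (S) and (D).

(a) For every fixed $M$, w.h.p. all nodes satisfy $d_i\ge\max\{1,\ M\delta\deg_i/L\}$. In case (D) they also satisfy $d_i\ge M(\delta w_i/L+\rho a_i)$.

(b) There is a constant $\varepsilon_0>0$ with $n\,\mathbb P\{d_1\le2\varepsilon_0\delta w_1\}\le n^{1/100}$.

**Proof.** Exchanging the values of $U$ and $V$ shows that $\mathbb P\{U-V=k\}=e^{\vartheta k}\,\mathbb P\{U-V=-k\}$, where

$$\vartheta=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\le\frac{\ell}{1-\alpha}.$$

The variable $U$ has one more trial than $d_i^+$, and that trial fails with probability $1-\alpha$. So at weak points, for $k\ge0$,

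$$\mathbb P\{d_i\le k\mid z_i\}\le C\,\mathbb P\{U-V\le k\}\le C'e^{C\ell_ik}\pi(z_i). \tag{17}$$

Fix $M_1\ge1$. Call a weak point *extreme* if $\ell>M_1$. Extreme points have $a\le800L$, so they do not occur in case (D). They also have $b\le800Le^{-M_1}$. Given $\zeta>0$, we can therefore choose $M_1$ so that at extreme points

$$\mathbb P\{d_i^-\ge\zeta L\mid z_i\}\le\Big(\frac{eb_i}{\zeta L}\Big)^{\zeta L}\le n^{-2}. \tag{18}$$

(a) Write $d_i\gg u_i$ if, for every fixed $M$, w.h.p. $d_i\ge Mu_i$ at all nodes under discussion. Taking $k=M/\ell_i$ in (17) shows that $d_i\gg1/\ell_i$ at weak nodes. In particular $d_i\ge1$ there.

At extreme nodes, (18) now gives $\deg_i\le(1+2\zeta L)d_i$. Taking $\zeta=1/(3M)$ settles these nodes. For all others it suffices to prove, with $M_1$ fixed,

$$d_i\gg1/\delta+(\delta/L+\rho)a_i. \tag{19}$$

At strong nodes this follows from (6). Indeed, Lemma 2(b) gives $a\eta\ge25L/\delta$ and $\eta/(\delta/L+\rho)\to\infty$.

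At weak nodes with $\ell\le M_1$, we have $\ell\asymp\eta\lesssim\delta$ and $b\asymp a\lesssim L/\ell^2$. So $d_i\gg1/\delta$, and it remains to show $d_i\gg a_i\ell_0/L$. If $z^{(1)}\ge-\kappa/2$, then $\ell\ge\ell_0/2$. Hence $a\ell_0/L\lesssim1/\ell$, which is enough.

Otherwise $-\kappa<z^{(1)}<-\kappa/2$. Typicality forces $\kappa\le6\sqrt L$, so $\ell_0/L\le72\rho$. We must show $d_i\gg\rho b_i$. Put $\tilde z=z-(M/\kappa)e_1$. By Lemma 1,

$$\alpha(\tilde z)\le\alpha(z),\qquad \beta(\tilde z)\ge(1+M\rho/2)\,\beta(z).$$

Thus $\mathrm{Bin}(N,\beta(\tilde z))$ dominates $V$ plus a conditionally $\mathrm{Bin}(N-V,M\rho\beta/2)$ variable. We have $N-V\ge cN$ except with probability $e^{-cn}$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. Therefore

$$\mathbb P\{U-V\le cM\rho b/2\}\le2\pi(\tilde z)+e^{-cn}.$$

By (4), the right side has expectation $o(1/n)$. With the first inequality in (17), this proves (19).

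(b) Put $\varepsilon=1/400$ and $k=2\varepsilon_0\delta w_1$. We have $\mathbb P\{t\le\varepsilon m\}\le n^{-1+2\varepsilon+o(1)}$. So consider typical points with $t>\varepsilon m$, for which $\eta\ge1-q^\varepsilon\ge\varepsilon\delta$. We choose $\zeta$, then $M_1$ as in (18), then $\varepsilon_0$.

Strong points have $w=a$, so (6) applies when $\varepsilon_0\le\varepsilon/4$.

Weak points with $\ell\le M_1$ have $w\le200L/(\varepsilon\delta)^2$ and $\ell\lesssim\delta$. For small $\varepsilon_0$, (17) is then at most $Cn^\varepsilon\pi(z)$.

Extreme points have $\delta\ge1/16$, so $k\le\zeta L$ for small $\varepsilon_0$. By (18), it suffices to bound $\mathbb P\{d_1^+\le2\zeta L\mid z_1\}$. Since $\alpha\le1/2$, this is at most

$$2\,\mathbb P\{U=0\}\sum_{j\le2\zeta L}\frac{(1600L)^j}{j!}\le2\pi(z)\Big(\frac{800e}{\zeta}\Big)^{2\zeta L}\le2n^\varepsilon\pi(z)$$

for small $\zeta$. Integrating over $z$ proves (b). ∎

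Let $B=\{i:d_i\le\varepsilon_0\delta w_i\}$, and let $R$ be its complement. By Lemma 6(b), w.h.p. $|B|\le n^{1/50}$.

**Lemma 7.** In cases (S) and (D), for every fixed $\varepsilon\in(0,1)$, w.h.p. (11) holds with $\omega_i=(1-\varepsilon)d_i$.

**Proof.** Split $v=v_B+v_R$ by support. We must show $v^\top Av\le\varepsilon\,v^\top Dv$ on a subspace of codimension at most two. The Gaussian kernel matrix $P+I$ is positive semidefinite, so

$$v^\top Pv\le2\sum_{y_i=y_j}K_{ij}v_iv_j. \tag{20}$$

*Case (S).* Let $f_i=\mathbb P\{d_i\le2\varepsilon_0\delta w_i\mid Z\}$. W.h.p. $\sum_if_i\le n^{1/50}$ and all $P_{ij}\le p_*=n^{-9/10+o(1)}$.

For distinct $i,j,k$, remove from $d_i$ and $d_j$ the terms involving pairs inside $\{i,j,k\}$. Each sum changes by at most $2$, whereas $\varepsilon_0\delta w_i\to\infty$. Given $Z$, the remaining sums are independent of each other and of the removed edges. So the conditional probability that two nodes of $B$ are adjacent or share a neighbor is at most

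$$\Big(\sum_if_i\Big)^2(p_*+np_*^2)=o(1).$$

Thus $v_B^\top Av_B=0$, and each node has at most one neighbor in $B$. Fix a small $\xi>0$. For an edge between $i\in B$ and $j\in R$, Lemma 6(a) and $d_j\ge\varepsilon_0L/\delta$ give

$$2|v_iv_j|\le\frac{\xi d_i}{\deg_i}v_i^2+\frac{\deg_i}{\xi d_i}v_j^2\le\frac{\xi d_i}{\deg_i}v_i^2+\frac{d_j}{\xi M\varepsilon_0}v_j^2.$$

Hence $2v_B^\top Av_R\le(\xi+1/(\xi M\varepsilon_0))\,v^\top Dv$.

Apply both parts of Lemma 4 to $v_R$, with $\Omega=\mathbb R^d$, $w_*=L/\delta^2$, $s=\xi\delta$ and $\theta=3/\xi$. The failure probability vanishes because $\rho=o(\delta)$. Under two linear constraints, (20) gives

$$v_R^\top Av_R\le3\xi\delta\sum_{i\in R}w_iv_i^2\le(3\xi/\varepsilon_0)\,v^\top Dv.$$

Choose $\xi$ small and then $M$ large.

*Case (D).* Since $w_i\ge\sqrt{a_iL}/\delta$, Lemma 6(a) gives

$$d_i\ge\sqrt{a_i/L}\ge n^{1/20-o(1)}. \tag{21}$$

Let $a_*=np\cdot n^{o(1)}$ be the infimum of $a$ over typical points. Apply Lemma 4(a) with $\Omega=\mathbb R^d$, weight $\max(a,a_*)$, $w_*=a_*$, $\theta=1$ and $s=2\rho+2L/a_*$. Under two linear constraints,

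$$v^\top Pv\le\sum_i(4\rho a_i+n^{o(1)})v_i^2\le(5/M)\,v^\top Dv.$$

For $A-P$, use Lemma 4(b) with $w_*=L/\delta^2$. We have $w_i\le d_i/(\varepsilon_0\delta)$ on $R$ and $w_i\le Ld_i/(M\delta)$ on $B$. Relative to $v^\top Dv$, the $R\times R$ block contributes $O(1/(\varepsilon_0\sqrt L))$. The two off-diagonal blocks contribute $O((M\varepsilon_0)^{-1/2})$. The $B\times B$ block has norm at most $|B|\le n^{1/50}$, so it contributes $o(1)$ by (21). Choose $M$ large. ∎

We can now prove the main result.

**Theorem 2.** Fix $\lambda\in(0,1]$. Let $d$, $\mu$ and $\sigma$ depend arbitrarily on $n$, with $\limsup pq<\lambda$. If $n\pi_n\to0$, then w.h.p. $yy^\top$ is the unique solution of (1). Consequently, (1) achieves exact recovery whenever any estimator does.

**Proof.** Lemmas 5 and 7 give (11), so we verify (12). We may assume that $q\to0$ or that $q\ge c$. In case (G), $q\le n^{-c}$.

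In cases (S) and (D), our choice of $b_*$ will be $np\cdot n^{o(1)}$. Lemma 2 gives $np\ge c$ and $\deg_i\le np\cdot n^{o(1)}$. Also $d_i\ge\sqrt{np}\,n^{-1/20}$, by $d_i\ge1$ in (S) and by (21) in (D). The nodes of $B$ thus contribute at most

$$n^{1/50+1/20+o(1)}(np)^{3/2}=o(nb_*)$$

to the first sum in (12). We omit them from that sum below.

*Suppose $q\to0$.* Take $b_*=\varepsilon_nNp/\tau$, where $\varepsilon_n=\max(q^{1/6},L^{-2})$. Then $b_*=o(n)$, and $Npq/b_*\le q^{1/6}$ by Lemma 2(a). By Markov's inequality, the last two terms on the left of (12) are $o_P(nb_*)$.

At the nodes not omitted, $d_i^-\lesssim\omega_i$. Hence $\sum(d_i^-)^2/\omega_i=o_P(nb_*)$. Lemma 1 gives $b_*\sum_i1/a_i=O_P(\varepsilon_nn)$. In (S) and (D), $\omega_i\gtrsim a_i$ on $R$. In (G), $\omega_i\ge a_i/(4L)$ and $\varepsilon_n=L^{-2}$. In each case $b_*^2\sum1/\omega_i=o_P(nb_*)$, and (12) follows.

*Suppose $q\ge c$.* Now $\rho\to0$ and $\rho^2d\le\rho L\lesssim\ell_0\asymp\delta$. Take $b_*=Npq$.

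We have $\eta_1/\delta\to1$ in probability and $d_1=\eta_1a_1+O_P(1+\sqrt{a_1})$. Lemma 6(b) gives $d_1\ge\varepsilon_0L/\delta$ w.h.p. So $\delta^2a_1\to\infty$ in probability, and hence $\delta b_*\to\infty$. It follows that the variables

$$\chi_i=1_{\{i\in R\}}\,\delta a_i/d_i\in[0,1/\varepsilon_0]$$

satisfy $\chi_1\to1$ in probability. Define

$$S_i=\frac{(b_i-b_*)^2}{\delta a_ib_*},\qquad S_i'=\frac{(d_i^--b_i)^2}{\delta a_ib_*}.$$

By Lemma 1, $\mathbb ES_1'\le1/(\delta b_*)\to0$. Moreover,

$$\log(b/b_*)=-\tfrac\rho2(\|z\|^2-d)-2\rho\kappa z^{(1)}+O(\delta).$$

For each fixed $k$, this has $k$-th absolute moment $O(\delta^{k/2})$. The variables $b/b_*$ and $b_*/a$ have bounded $k$-th moments. Hölder's inequality and $|e^x-1|\le|x|(1+e^x)$ give $\mathbb ES_1^2=O(1)$.

By Cauchy–Schwarz, $\mathbb E[|\chi_1-1|S_1]\to0$. The $S_i$ are independent, so Chebyshev's inequality gives

$$\frac1{nb_*}\sum_{i\in R}\frac{(d_i^--b_*)^2}{d_i}\le\frac1n\sum_i\chi_i\big(\sqrt{S_i}+\sqrt{S_i'}\big)^2=\mathbb ES_1+o_P(1).$$

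Likewise $\sum_id_i^-=(1+o_P(1))nb_*$, since $\mathbb E|d_i^--b_i|\le\sqrt{b_*}$.

Define $\gamma$ by $\tau=q^{-\gamma}$. By Lemma 2(a),

$$\gamma\le(1+o(1))\frac{\rho d}{8L}\le\frac18+o(1).$$

Convexity gives $q^{1-s}-q\le s\delta$ for $s\in[0,1]$. With Lemma 1, this yields

$$\delta\,\mathbb ES_1=q^{1-2\rho}-2q^{1-\rho^2}+q^{1-\gamma}\le(2\rho+\gamma)\delta.$$

The left side of (12), divided by $nb_*$, is therefore at most

$$\frac\gamma{1-\varepsilon}+\frac12+\frac{pq}{2\lambda}+o_P(1).$$

Take $\varepsilon=1/2$ and pass to a subsequence on which $\rho d/L$ converges. If its limit is zero, then $\gamma\to0$, and $\limsup pq<\lambda$ keeps the bound below one. Otherwise $p\le e^{-\rho d}\to0$, and the bound is at most $3/4+o_P(1)$.

Thus (12) holds w.h.p., and Lemma 3 applies. The last assertion follows from Theorem 1. ∎

## 5 Discussion

The criterion has a closed form in several regimes.

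**Corollary 1.** Suppose $\limsup pq<\lambda$. In each setting below, the stated condition is necessary for every estimator and sufficient for (1).

(a) If $\liminf\sigma>0$, the condition is
$$\frac{m^2}{\sigma^2}-2\log n+\log\log n\to\infty\quad\text{and}\quad n\,\mathbb P\Big\{\chi_d^2\ge\frac{2\log N+d\log(1-\rho)}\rho\Big\}\to0.$$

(b) If $\sigma\to0$ and $np>n^{1/10}$, the condition is
$$\frac{m^2}{\sigma^2+s^2}-2\log n+\log\log n\to\infty,\qquad\text{where } s^2=\frac{1-p}{4npm^2}.$$

(c) If $d$ and $\sigma$ are bounded, the condition is $m^2/\sigma^2-2\log n+\log\log n\to\infty$.

**Proof.** For $x>0$, $n\bar\Phi(x)\to0$ is equivalent to $x^2-2L+\log L\to\infty$. Part (a) restates (3), which is equivalent to $n\pi_n\to0$ in case (G) by Step 1 of Theorem 1.

In (b), both the stated condition and $n\pi_n\to0$ imply $n\bar\Phi(\kappa)\to0$. Since $\rho d\le\log(1/p)\le L$, the computation in Lemma 2(d) gives the other half of (3). At weak points, $\pi\sim\bar\Phi(t/s)$ by (9).

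At strong points both quantities are $o(1/n)$. For $\pi$ this is (6). For the other, $(t/s)^2\ge np\ell^2/4$, and either $\rho\le L^{-3}$ and $a\sim Np$, or $\ell\ge L^{-3}$. Finally, $\mathbb E\bar\Phi(t/s)=\bar\Phi(m/\sqrt{\sigma^2+s^2})$.

In (c), if $\sigma$ stays away from zero, the second condition of (a) is automatic because $\rho\le1-c$. If $\sigma\to0$, then $p\to1$ forces $m\ge c$. So $s^2/\sigma^2=O(1/n)$, and (b) applies. ∎

By Step 1 of Theorem 1, the condition in (c) is necessary even when the latent vectors are observed. In that regime the SDP, which sees only the graph, loses nothing.

Theorem 2 also survives a monotone adversary, by the argument of Feige and Kilian [2001]. Adding a within-community edge or deleting a cross edge raises the objective at $yy^\top$ by $2$. It raises the objective at any other feasible point by at most $2$. The threshold is therefore unchanged.

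Some density assumption is needed for a given $\lambda<1$. The objective at $\mathbf 1\mathbf 1^\top$ exceeds that at $yy^\top$ by $2\sum_id_i^--\lambda n^2=(pq-\lambda+o_P(1))n^2$. So (1) fails when $\liminf pq>\lambda$. We have not analyzed the boundary $pq\to\lambda$, which for $\lambda=1/2$ is handled by using $\lambda=1$ instead. The one regime that no choice of $\lambda$ in Theorem 2 covers is $pq\to1$, where the graph is almost complete.

## 6 Appendix

We state the published results used above.

**Lemma 8** (Bandeira and van Handel [2016], Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose $|X_{ij}|\le r$ and $\sum_j\mathbb EX_{ij}^2\le v$ for all $i$. For a universal $C$ and all $u\ge0$,
$$\mathbb P\{\|X\|\ge C\sqrt v+u\}\le ne^{-u^2/(Cr^2)}.$$

**Lemma 9** (Tropp [2012], Lemmas 3.4 and 5.8). Let $Q$ be a sum of independent random matrices $X_k$ with $0\preceq X_k\preceq I$. For $\theta>0$,
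$$\mathbb E\operatorname{Tr}e^{\theta Q}\le\operatorname{Tr}\exp\big((e^\theta-1)\,\mathbb EQ\big).$$

**Lemma 10** (Brascamp and Lieb [1976]). Let $\nu$ be a Gaussian law with covariance $sI$, conditioned on a convex set with nonempty interior. Every Lipschitz $f$ satisfies $\operatorname{Var}_\nu f\le s(\operatorname{Lip}f)^2$.

**Lemma 11** (Feller [1943]). Let $S$ be a sum of independent centered variables, each bounded by $r$ in absolute value, with $\operatorname{Var}S=1$. If $x\ge0$ and $r(1+x)^3\to0$, then $\mathbb P\{S\ge x\}/\bar\Phi(x)\to1$ uniformly.

We also used the bounds $\mathbb P\{\chi^2_k\ge k+2\sqrt{ku}+2u\}\le e^{-u}$ and $\mathbb P\{\chi^2_k\le k-2\sqrt{ku}\}\le e^{-u}$ of Laurent and Massart [2000].
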